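\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sdw}{sdw}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Finite Subcovers for Co-Radiant Sets]
{Finite Subcovers for Co-Radiant Sets:
Short Proofs of Relative Approximation and Separation}
\author{Claude}
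\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Garc\'ia-Casta\~no and Melguizo-Padial proved that a closed co-radiant set
with compact direction set can be approximated from outside by finitely many
superlevels of generators taken from any directionally fine family of cones.
We give a simpler proof. Every cover of such a set by open co-radiant sets
has a finite subcover, and a single recovery map, defined by the norm alone,
gives both the outer inclusion and the distance estimates. The constants
improve for every family: the recovery factor $\eta/(1-\eta)$ and the
truncated Hausdorff factor $2\eta/(1-\eta)$ both become $\eta$.

The same covering lemma gives preservation of separation. We also prove both
parts of their bilateral separation theorem by one argument, and bound the
number of pieces needed in the axial case.

\medskip
\noindent{\bf Keywords.} Co-radiant sets; radiant sets; directional
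fineness; outer approximation; nonlinear separation.\par}

\section{Introduction}\label{sec:introduction}

A co-radiant set contains, with each of its points, the part of the ray
beyond that point, while a radiant set contains the segment back to the
origin. The radius at which a ray enters a closed co-radiant set may be a
discontinuous and unbounded function of the direction. A finite
approximation has to accommodate this behaviour.

Co-radiant sets describe tolerances in approximate vector optimization
\cite{GJN2006}. Points can be separated from closed radiant and co-radiant
sets by continuous superlinear functions \cite{Zaffaroni2007}.
Garc\'ia-Casta\~no and Melguizo-Padial introduced directionally fine
families, which contain arbitrarily narrow cones around each direction, and
used them to approximate locally compact cones \cite{GMcones}. They then
turned to radial sets. The main quantitative result of \cite{GM}, its
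Theorem~7.1, approximates a closed co-radiant set with compact direction set
by a finite union of positive superlevels of prescribed generators. Its
proof, the only one known to us, combines a normalization inequality, a local
theorem on dilation shadows, lower semicontinuity of the radial profile, and
a truncation argument.

Our contribution is a proof of the whole theorem that uses none of these four
steps. It rests on two observations. First, the set behaves as a compact set
towards covers by open co-radiant sets. Second, if $x$ belongs to the piece
built at a point $a$, then $x$ is close to the point of norm
$\max\{\|x\|,\|a\|\}$ on the ray through $a$. The first observation supplies
the finite selection. The second supplies the outer inclusion and the
distance estimates, with smaller constants. No result of \cite{GM} or
\cite{GMcones} is assumed.

Sections~\ref{sec:radial} and~\ref{sec:generators} contain the definitions
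and one short lemma each. Section~\ref{sec:approximation} proves the main
theorem, Theorem~\ref{thm:main}, and ends with an axial specialization.
Section~\ref{sec:bilateral}, which is independent of
Section~\ref{sec:approximation}, treats the separation theorem
\cite[Theorem~5.1]{GM}. Section~\ref{sec:comparison} compares the proofs and
identifies the ideas taken from earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Radial geometry and finite subcovers}\label{sec:radial}

In this section, we recall the terminology of \cite{GM} and prove the
covering lemma.

Throughout, $X\neq\{0_X\}$ is a real normed space with dual $X^*$, closed
unit ball $B_X$ and unit sphere $S_X$, and $B(x,r)=x+rB_X$. For
$A,B\subset X$, put
\begin{gather*}
 \cone A=\{ta:a\in A,\ t\geq0\},\qquad
 \sdw A=\{ta:a\in A,\ t\geq1\},\\
 e(A,B)=\sup_{a\in A}\dist(a,B),\qquad
 d_H(A,B)=\max\{e(A,B),e(B,A)\},
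\end{gather*}
where $e(\varnothing,B)=0$.

\begin{definition}\label{def:radial}
A set $A\subset X$ is \emph{radiant} when $tA\subset A$ for all $t\in[0,1]$,
and \emph{co-radiant} when $tA\subset A$ for all $t\geq1$. If $0_X\notin A$,
its \emph{direction set} is $\Sigma_A=\{x/\|x\|:x\in A\}$. We call $A$
\emph{directionally compact} when $\Sigma_A$ is compact.
\end{definition}

Let $D$ be a nonempty closed co-radiant set with $0_X\notin D$. For
$u\in\Sigma_D$, the set $\{t\geq0:tu\in D\}$ is a closed half-line
$[\rho_D(u),+\infty)$ with $\rho_D(u)>0$. The function $\rho_D$ is the
\emph{radial profile} studied in \cite{GMregular}. For $0<\eta<1$, put
\[
 \Gamma_D=\{\rho_D(u)u:u\in\Sigma_D\},\qquad
 \mathcal I_D=\sup_{a\in\Gamma_D}\|a\|,\qquad
 D_\eta=\bigcup_{a\in\Gamma_D}\sdw B(a,\eta\|a\|).
\]
Thus $D=\sdw\Gamma_D$.

\begin{lemma}\label{lem:cover}
Let $A\subset X$ be nonempty, closed and directionally compact, with
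$0_X\notin A$. Then every cover $\cU$ of $A$ by open co-radiant subsets of
$X$ has a finite subcover.
\end{lemma}

\begin{proof}
Each point of $\Sigma_A$ has a positive multiple in $A$, so the open sets
$t^{-1}U$, with $t>0$ and $U\in\cU$, cover $\Sigma_A$. Take a finite subcover
$t_1^{-1}U_1,\ldots,t_k^{-1}U_k$ and let $T=\max_jt_j$. If $x\in A$ and
$\|x\|\geq T$, then $t_jx/\|x\|\in U_j$ for some $j$, and $x\in U_j$ because
$U_j$ is co-radiant. The other points of $A$ lie in $A\cap TB_X$. This is a
closed subset of the compact set $\{tu:0\leq t\leq T,\ u\in\Sigma_A\}$, so
finitely many further members of $\cU$ cover it.
\end{proof}

\section{Directional fineness and selected generators}\label{sec:generators}

In this section, we describe the prescribed functions from which the
approximations are built, following \cite[Definition~2.6]{GMcones} and
\cite[Definition~3.3]{GM}.

A function $p:X\to\R$ is \emph{positively homogeneous} if $p(tx)=tp(x)$ for
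$t\geq0$, and \emph{superlinear} if it is also superadditive. The strict and
weak superlevels of a continuous positively homogeneous function are open and
closed, respectively. They are co-radiant at positive levels and radiant at
negative levels. For a superlinear function they are convex.

\begin{definition}\label{def:fine}
Let $\cF$ be a family of closed cones, each different from $\{0_X\}$ and $X$
and not necessarily convex. A pair $(C,u)\in\cF\times S_X$ is
\emph{localized} if, for some $0<\delta<1$,
\begin{equation}\label{eq:localized}
 u\in\intt C,\qquad C\subset\cone B(u,\delta).
\end{equation}
The family is \emph{directionally fine} if \eqref{eq:localized} has a
solution $C\in\cF$ for all $u\in S_X$ and $0<\delta<1$. It is \emph{convex
directionally fine} if there is always a convex solution.
\end{definition}

\begin{definition}\label{def:generators}
A selection of \emph{generators} for $\cF$ assigns to each localized pair a
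Lipschitz positively homogeneous function $\varphi=\varphi_{C,u}$,
superlinear when $C$ is convex, such that
\begin{equation}\label{eq:adapted}
 C=\{\varphi\geq0\},\qquad \varphi(u)=1,\qquad \varphi\leq\|\cdot\|.
\end{equation}
We fix an arbitrary selection and write $\cG_{\cF}$ for the set of its
generators.
\end{definition}

\begin{remark}\label{rem:existence}
The generators are part of the data of the theorems below. For completeness,
we check that they exist and that the canonical choice made in \cite{GM} for
convex cones is admissible. The formulas come, with a minor change, from
\cite[Lemma~2.3 and Proposition~2.9]{GMcones}. For any localized pair,
\[
 \varphi(x)=\min\left\{\|x\|,
 \frac{\dist(x,X\setminus C)}{\dist(u,X\setminus C)}\right\}-\dist(x,C)
\]
is Lipschitz and positively homogeneous and satisfies \eqref{eq:adapted}.
For convex $C$, the canonical choice is $\varphi=\inf_{g\in M}g$, where
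$M=\{g\in X^*:g\geq0\text{ on }C,\ g(u)=1\}$. Take $r>0$ with
$B(u,r)\subset C$. Every $g\in X^*$ that is nonnegative on $C$ satisfies
$r\|g\|\leq g(u)$, so $M$ is bounded. A functional $f$ with $\|f\|=f(u)=1$ is
positive on the ball in \eqref{eq:localized}, so $f\in M$. Hence $\varphi$ is
Lipschitz, superlinear and nonnegative on $C$, with $\varphi(u)=1$ and
$\varphi\leq f\leq\|\cdot\|$. If $x\notin C$, the Hahn--Banach theorem gives
$g\in X^*$ with $g\geq0$ on $C$ and $g(x)<0$. Then $g(u)>0$ and
$g/g(u)\in M$, so $\varphi(x)<0$.
\end{remark}

We need directional fineness only in the following qualitative form, which
was noted in \cite[Remark~3.15]{GMcones}.

\begin{lemma}\label{lem:cap}
Let $\cF$ be directionally fine and let $V$ be a neighbourhood of $u\in S_X$.
Then there is a localized pair $(C,u)$ with $C\cap S_X\subset V$. If $\cF$ is
convex directionally fine, $C$ can be taken convex.
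\end{lemma}

\begin{proof}
The map $z\mapsto z/\|z\|$ is continuous at $u$, so it sends some ball
$B(u,\delta)$, $0<\delta<1$, into $V$. Any $C\in\cF$ satisfying
\eqref{eq:localized} for this $\delta$ will do.
\end{proof}

\section{Finite relative approximation}\label{sec:approximation}

In this section, we prove the main theorem and deduce preservation of
separation. The following statement contains every assertion of
\cite[Theorem~7.1]{GM}. There the bound in \eqref{eq:recovery} is
$\eta\|x\|/(1-\eta)$, and the three bounds in (iii) are $\eta$,
$T\eta/(1-\eta)$ and $2T\eta/(1-\eta)$.

\begin{theorem}\label{thm:main}
Let $\cF$ be directionally fine and $0<\eta<1$. Suppose that $D\subset X$ is
nonempty, closed, co-radiant and directionally compact, with $0_X\notin D$.
Then there are points $a_1,\ldots,a_m\in\Gamma_D$ and localized pairs
$(C_i,u_i)$, where $u_i=a_i/\|a_i\|$, such that
\[
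 \varphi_i:=\varphi_{C_i,u_i},\qquad
 \lambda_i:=\frac{\|a_i\|}{1+\eta/2},\qquad
 G_i:=\{\varphi_i\geq\lambda_i\},\qquad
 D^\eta:=\bigcup_{i=1}^mG_i
\]
have the following properties.
\begin{enumerate}[\upshape(i)]
\item For each $i$, one has $\varphi_i(a_i)>\lambda_i$ and
$G_i\subset\sdw B(a_i,\eta\|a_i\|)$. The set $D^\eta$ is closed and
co-radiant, and
\begin{equation}\label{eq:inclusions}
 D\subset\bigcup_{i=1}^m\{\varphi_i>\lambda_i\}
 \subset\intt D^\eta\subset D^\eta\subset D_\eta.
\end{equation}
\item For $x\in G_i$, put $t:=\max\{1,\|x\|/\|a_i\|\}$ and $d_x:=ta_i$. Then
$d_x\in D$ and
\begin{equation}\label{eq:recovery}
 \|x-d_x\|\leq\eta\|x\|.
\end{equation}
\item One has $d_H(\Sigma_{D^\eta},\Sigma_D)\leq\eta/2$, and
$e(D^\eta\cap TB_X,D)\leq T\eta$ for every $T>0$. If
$\mathcal I_D\leq T<+\infty$, then
\[
 d_H(D^\eta\cap TB_X,D\cap TB_X)\leq T\eta.
\]
\end{enumerate}
If $\cF$ is convex directionally fine, one can take every $\varphi_i$
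superlinear and every $G_i$ convex.
\end{theorem}

\begin{proof}
For each $a\in\Gamma_D$, with $u=a/\|a\|$, use Lemma~\ref{lem:cap} to choose
a localized pair $(C,u)$ such that
\begin{equation}\label{eq:cap}
 C\cap S_X\subset B(u,\eta/2).
\end{equation}
In the convex case take $C$ convex, which gives the last assertion. Since
$\varphi_{C,u}(a)=\|a\|$, the open co-radiant set
$\{\varphi_{C,u}>\|a\|/(1+\eta/2)\}$ contains $a$. These sets therefore cover
$D=\sdw\Gamma_D$. By Lemma~\ref{lem:cover}, those attached to finitely many
points $a_1,\ldots,a_m$ already do so.

For (ii), let $x\in G_i$. Then $d_x\in D$ because $t\geq1$. By
\eqref{eq:adapted}, $x\in C_i$ and $\|x\|\geq\lambda_i$. In view of
\eqref{eq:cap} and the value of $\lambda_i$, this gives
\[
 \bigl\|x-\|x\|u_i\bigr\|\leq\frac\eta2\|x\|,\qquad
 \|a_i\|-\|x\|\leq\frac\eta2\|x\|.
\]
As $d_x=\max\{\|x\|,\|a_i\|\}u_i$, the triangle inequality yields
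\eqref{eq:recovery}.

For (i), divide \eqref{eq:recovery} by $t$ to obtain
$\|x/t-a_i\|\leq\eta\|x\|/t\leq\eta\|a_i\|$. Thus
$G_i\subset\sdw B(a_i,\eta\|a_i\|)\subset D_\eta$. The rest of (i) holds
because the strict superlevels form an open cover of $D$ and each $G_i$ is
closed and co-radiant.

For (iii), since $D\subset D^\eta$, only distances from points and directions
of $D^\eta$ have to be estimated. By \eqref{eq:cap}, every direction of $G_i$
is within $\eta/2$ of $u_i\in\Sigma_D$. If $x\in G_i\cap TB_X$, then
$\|x-d_x\|\leq T\eta$. When $T\geq\mathcal I_D$, we also have
$\|d_x\|=\max\{\|x\|,\|a_i\|\}\leq T$, so $d_x\in D\cap TB_X$.
\end{proof}

A second application of Lemma~\ref{lem:cover} gives the relative gap and the
preservation of separation obtained in
\cite[Lemma~7.1 and Corollary~7.1]{GM}.

\begin{corollary}\label{cor:preserving}
Let $\cF$ and $D$ be as in Theorem~\ref{thm:main}, and let $R$ be a nonempty
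closed radiant set disjoint from $D$. Then
\[
 \gamma_{D,R}:=\inf_{a\in\Gamma_D}\frac{\dist(a,R)}{\|a\|}\in(0,1].
\]
If $0<\eta<\gamma_{D,R}$, then $D_\eta\cap R=\varnothing$. Moreover, the
Lipschitz positively homogeneous function $\Psi=\max_i\varphi_i/\lambda_i$
satisfies $D^\eta=\{\Psi\geq1\}$, with $\Psi>1$ on $D$ and $\Psi<1$ on $R$.
\end{corollary}

\begin{proof}
For $t\geq1$, the inclusion $t^{-1}R\subset R$ gives
$\dist(tx,R)\geq t\dist(x,R)$. Hence the open sets
$U_n=\{x:\dist(x,R)>\|x\|/n\}$, $n\geq1$, are co-radiant. They increase with
$n$ and cover $D$, so $D\subset U_n$ for some $n$ by Lemma~\ref{lem:cover}.
Thus $\gamma_{D,R}\geq1/n$, while $0_X\in R$ gives $\gamma_{D,R}\leq1$.
If $\eta<\gamma_{D,R}$, the co-radiant set $X\setminus R$ contains every ball
$B(a,\eta\|a\|)$ with $a\in\Gamma_D$, and hence contains $D_\eta$. The
assertions about $\Psi$ now follow from \eqref{eq:inclusions}.
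\end{proof}

We close the section with a supplement on the \emph{axial functions} of
\cite{GMcones,GM},
\[
 \varphi_{u,f,\delta}(x)=f(x)-\delta^{-1}\|x-f(x)u\|,
\]
where $u\in S_X$, $f\in X^*$, $\|f\|=f(u)=1$ and $0<\delta<1$. Such a
function is superlinear and $(1+2/\delta)$-Lipschitz. Together with the cone
$C=\{\varphi_{u,f,\delta}\geq0\}$, it satisfies \eqref{eq:localized} and
\eqref{eq:adapted}. An a priori bound on the number of pieces is left open in
\cite[Section~10]{GM}. For axial functions there is one that does not depend
on the radial profile.

\begin{proposition}\label{prop:count}
Let $D$ and $\eta$ be as in Theorem~\ref{thm:main}, and suppose that $N$ sets
of diameter at most $\eta^2/27$ cover $\Sigma_D$. Then conclusions
\textup{(i)--(iii)} hold with $m\leq N$ and with axial functions
$\varphi_i=\varphi_{u_i,f_i,\eta/4}$.
\end{proposition}

\begin{proof}
Write $\Sigma_D=K_1\cup\dots\cup K_m$, where $m\leq N$ and each $K_i$ is
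nonempty, compact and of diameter at most $\eta^2/27$. The set
$D_i=\{x\in D:x/\|x\|\in K_i\}$ is nonempty and closed. Its intersections
with the balls $TB_X$ are compact, as in the proof of Lemma~\ref{lem:cover},
so it has a point $a_i$ of least norm. Necessarily $a_i\in\Gamma_D$. Choose
$f_i\in X^*$ with $\|f_i\|=f_i(u_i)=1$, where $u_i=a_i/\|a_i\|$. Since
$\varphi_i$ is $(9/\eta)$-Lipschitz and $\varphi_i(u_i)=1$, we have
$\varphi_i\geq1-\eta/3>1/(1+\eta/2)$ on $K_i$. Hence $\varphi_i>\lambda_i$ on
$D_i$, and the strict superlevels cover $D$.

If $v\in S_X$ and $\varphi_i(v)\geq0$, then $0\leq f_i(v)\leq1$ and
$\|v-f_i(v)u_i\|\leq\eta/4$. It follows that $1-f_i(v)\leq\eta/4$, and so
$\|v-u_i\|\leq\eta/2$. This is \eqref{eq:cap}, and the last three paragraphs
of the proof of Theorem~\ref{thm:main} apply unchanged.
\end{proof}

\section{Bilateral separation}\label{sec:bilateral}

In this section, we derive both parts of \cite[Theorem~5.1]{GM} from
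Lemma~\ref{lem:cap}. The separators are the \emph{norm-corrected} functions
\begin{equation}\label{eq:corrected}
 P=\frac{\alpha\varphi-\|\cdot\|}{\ell},\qquad
 \varphi\in\cG_{\cF},\quad\alpha\geq0,\quad\ell>0.
\end{equation}
They are Lipschitz and positively homogeneous, and they are superlinear
whenever $\varphi$ is.

\begin{theorem}\label{thm:bilateral}
Let $\cF$ be directionally fine.
\begin{enumerate}[\upshape(i)]
\item Let $R$ be nonempty, closed and radiant, and let $y\notin R$. For each
prescribed $\alpha>1$, there is a function \eqref{eq:corrected} with
\[
 y\in\{P>1\}\subset\{P\geq1\}\subset X\setminus R.
\]
These two superlevels are co-radiant neighbourhoods of $y$.
\item Let $D$ be nonempty, closed and co-radiant, with $0_X\notin D$, and let
$y\notin D$. There is a function \eqref{eq:corrected} with $0\leq\alpha<1$
and
\[
 y\in\{P>-1\}\subset\{P\geq-1\}\subset X\setminus D.
\]
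These two superlevels are bounded radiant neighbourhoods of both $0_X$ and
$y$. When $y=0_X$, the choice $\alpha=0$, $0<\ell<\dist(0_X,D)$ works.
\end{enumerate}
The strict superlevels are open and the weak ones are closed. For convex
directionally fine $\cF$, one can take $\varphi$ to be the generator of a
convex cone, so that $P$ is superlinear and its superlevels are convex.
\end{theorem}

\begin{proof}
The case $y=0_X$ occurs only in (ii), where the stated choice gives
$\{P\geq-1\}=\ell B_X\subset X\setminus D$. Let then $y=su$, with $s>0$ and
$u\in S_X$. Put $(A,\kappa)=(R,1)$ in (i) and $(A,\kappa)=(D,-1)$ in (ii).

Since $A$ is closed, there is $r>0$ with $\kappa r<\kappa s$ and
$ru\notin A$. Lemma~\ref{lem:cap}, applied to $V=X\setminus r^{-1}A$, gives a
localized pair $(C,u)$, with $C$ convex in the convex case, such that
\begin{equation}\label{eq:miss}
 rv\notin A\qquad\forall v\in C\cap S_X.
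\end{equation}
Take $\varphi=\varphi_{C,u}$ and parameters with $(\alpha-1)/\ell=\kappa/r$.
In (i), this determines $\ell>0$. In (ii), choose
$0<\ell<\min\{r,\dist(0_X,D)\}$, which determines $\alpha\in(0,1)$. By
\eqref{eq:adapted},
\begin{equation}\label{eq:majorant}
 P(x)\leq\kappa\|x\|/r\quad\forall x\in X,\qquad P(y)=\kappa s/r>\kappa.
\end{equation}

Suppose that $x\in A$ and $P(x)\geq\kappa$. Then
$\alpha\varphi(x)\geq\|x\|+\kappa\ell>0$, so $x\in C\setminus\{0_X\}$. By
\eqref{eq:majorant}, $\kappa r\leq\kappa\|x\|$. Thus $rx/\|x\|$ is a
contraction of $x$ in (i) and a dilation of $x$ in (ii). In either case it
belongs to $A$, contrary to \eqref{eq:miss}. This proves the inclusions. In
(ii), \eqref{eq:majorant} also gives $\{P\geq-1\}\subset rB_X$. The other
properties are those of superlevels listed at the start of
Section~\ref{sec:generators}.
\end{proof}

\section{Relation to earlier work}\label{sec:comparison}

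Apart from the explicit choices and the smaller constants in
Theorem~\ref{thm:main}, the statements of Theorems~\ref{thm:main}
and~\ref{thm:bilateral} and of Corollary~\ref{cor:preserving} are due to
Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM}. So is the plan of attaching
a generator to each point of $\Gamma_D$ and keeping finitely many, whose
conic version appears in \cite{GMcones}. We now describe what changes in the
proofs.

The finite selection in \cite{GM} is made from the sets
$\{v\in\Sigma_D:\rho_D(v)\varphi_u(v)>\lambda_u\}$. To see that they are
open, one proves lower semicontinuity of $\rho_D$, and then of the product
where $\varphi_u$ is positive. Lemma~\ref{lem:cover} involves neither the
profile nor the generators. It covers the distant part of $D$ first and
leaves a bounded section, whose compactness was already observed in
\cite[Proposition~2.1]{GM} and used there for convergence of minimizers. The
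same lemma replaces the two-case subsequence argument of
\cite[Lemma~7.1]{GM}. Treating directions as points at infinity is a familiar
idea; compare the cosmic closure in \cite[Chapter~3]{RW1998}.

The estimates in \cite{GM} are obtained in the opposite order to ours. The
inclusion $G_i\subset\sdw B(a_i,\eta\|a_i\|)$ comes first, from a
normalization inequality and a local theorem with coupled parameters
\cite[Lemma~4.1 and Theorem~4.1]{GM}. Recovery is deduced from this inclusion
and loses a factor $1/(1-\eta)$. The recovered point may then leave $TB_X$,
and truncating it loses a further factor $2$. We prove recovery first. The
inclusion follows by dividing by $t$, and no truncation is needed. Our map
and our levels are modelled on \cite[Theorem~7.2]{GM}, where a separate
argument with the map $x\mapsto\max\{f_i(x),\|a_i\|\}u_i$ gives the constants
$\eta$ and $2T\eta$ for axial functions. Replacing $f_i(x)$ by $\|x\|$ gives
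$\eta$ and $T\eta$ for all generators. In Proposition~\ref{prop:count}, the
choice of a nearest point in each narrow cone is the device behind Yao's
graphs \cite{Yao1982}.

Superlinear separation of closed radiant and co-radiant sets goes back to
Zaffaroni \cite{Zaffaroni2007}. In Theorem~\ref{thm:bilateral}(ii) we use the
same $\alpha$ and $\ell$ as \cite{GM}, and essentially the same argument. The
simplification is that a change of sign makes this argument prove (i) too. In
\cite{GM}, part (i) passes through the local theorem, positive-level
separation, and a second directionally fine family of corrected cones
\cite[Theorems~4.1 and~4.2, Proposition~5.1]{GM}. On the unit sphere the
generators act as peak functions, a standard tool of abstract convexity
\cite{Rubinov2000}.

\section{Conclusions}\label{sec:conclusion}

Finite relative approximation of a directionally compact co-radiant set
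follows from a finite subcover property and one application of the triangle
inequality. The argument applies to every directionally fine family and every
selection of generators, and it gives the factor $\eta$ for recovery and for
bounded sections. For axial functions, the number of pieces is bounded by a
covering number of the direction set. We do not claim that the scale
$\eta^2/27$ is optimal, and we obtain no such bound for arbitrary generators.

\end{document}
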